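# Condensed Inference Tree for Monotone Multi-Label Criteria, with Nearly Matching Lower Bounds under Label Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive multi-label classification asks for one algorithm that can optimize whichever criterion it is given. We study which criteria allow this. We consider every cost in $[0,1]$ that depends on the confusion matrix over $K$ labels and does not increase when a wrongly predicted label is exchanged for a missed one. From the second differences of its table we compute a *width* $W$. A single algorithm, the condensed inference tree, reaches any fixed additive regret on every label distribution in time $K^{O(W)}$. Conversely, when predictions must meet quotas on groups of labels, every criterion of width $W$ encodes gap Max-Cut on $\Omega(W)$ vertices. Under Gap-ETH and mild growth conditions, the exponent is therefore optimal up to a factor $\log K$, criterion by criterion. The two bounds measure the width at different constant resolutions. For semialgebraic criteria that are stable under small relative changes of the counts, we obtain a dichotomy under randomized ETH: a polynomial-time approximation scheme exists under quotas if and only if the width is bounded at every resolution. The same dichotomy holds without constraints if the criterion may be combined with affine criteria such as the Hamming loss.

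## 1. Introduction

A multi-label classifier assigns a set of labels to each instance, and applications disagree about how that set should be judged. The Hamming loss, the $0/1$ loss, the F1 score, the Accuracy (Jaccard) score and the G-mean are all in use, as are weighted combinations of them.

Guarantees have mostly been obtained for one criterion at a time. The probabilistic classifier chain (PCC) of Dembczyński et al. (2010) estimates the conditional label distribution, and then needs an *inference rule* that minimizes the expected cost. Li and Lin (2014) identified the design of these rules as the obstacle to general cost-sensitive multi-label classification (CSMLC). Their condensed filter tree (CFT) accepts any criterion and trains on a few paths of a tree with $2^K$ leaves. Its regret is bounded by the regrets along an ideal path, but the bound does not say how much computation makes those regrets small.

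In this paper, we ask how much computation a given criterion requires. We treat all bounded, monotone functions of the confusion matrix. The criterion need not be continuous or given by a formula, and the labels may be arbitrarily dependent.

We first define the *width* $W(\delta)$ of a criterion. It measures how many independent decisions can interact through a bend of size $\delta$ in the cost table, and it is computable in polynomial time.

We then propose the *condensed inference tree* (CIT), which replaces the label powerset by ternary trees of depth $O(W(\varepsilon^3)\varepsilon^{-3}\log K)$. Its regret is $O(\varepsilon)$, with or without quotas on the prediction (Theorem 1). The criterion enters only through its table.

Next, we show that every bend yields a hard optimization problem whose size is proportional to the width of the bend (Theorem 2). This gives a nearly matching conditional lower bound under quotas. For criteria of polynomially growing width, weaker hardness holds with only fixed labels and one budget, or with no constraint once an affine term is added to the cost (Theorem 3). These bounds also apply to methods that use the cost during training.

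Finally, we derive a dichotomy for criteria given by stable formulas (Corollary 4) and compare common criteria. For example, a continuous monotone function of precision and recall has bounded width exactly when it is affine in recall at zero precision.

## 2. Problem Setup

We identify vectors in $\{0,1\}^K$, $K\ge2$, with label sets. For a true vector $y$ and a prediction $z$, write $a=|y|$, $b=|z|$ and $t=\langle y,z\rangle$. The confusion matrix is
$$TP=t,\quad FN=a-t,\quad FP=b-t,\quad TN=K-a-b+t .$$
The overlap $t$ ranges from $t_-=\max(0,a+b-K)$ to $t_+=\min(a,b)$.

A *criterion* is a cost $C(y,z)=F_{a,b}(t)$, given as a table of rationals with $\mathrm{poly}(K)$ bits. It is *monotone* if every $F_{a,b}$ is non-increasing with values in $[0,1]$. It is *affine* if every $F_{a,b}$ is affine in $t$. A *family* has one criterion for each $K$, computable in time $\mathrm{poly}(K)$.

An inference algorithm receives samples from a distribution $\mathcal P$ on label vectors and outputs a feasible $z$. Its *regret* is the expectation of
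$$E_{y\sim\mathcal P}\,C(y,z)-\min_{z'\text{ feasible}}E_{y\sim\mathcal P}\,C(y,z').$$
Running it on samples from PCC gives a classifier. For costs in $[0,1]$, the regret grows by at most twice the total variation error of PCC. Conversely, any CSMLC learner run with a constant feature vector is an inference algorithm.

A *quota constraint* partitions the labels into groups and prescribes how many to predict from each. One special case is a *budget* $|z|=b$. Another is a *node and budget*, which also fixes a prefix of $z$, as a node of the filter tree does. Unconstrained inference reduces to trying all $K+1$ budgets.

A general lower bound needs some side condition. For instance, a cost that depends only on recall is minimized by predicting every label, whatever its shape. We consider two kinds of side condition: quotas, and composite costs $C+A$ with $A$ affine.

Several special cases are understood. For fixed $b$, an affine criterion has expected cost linear in $z$, so sorting gives an exact rule. This is the argument of Dembczyński et al. (2011) for F1. It also covers the Hamming loss, the Rank loss, and the Composite score of Li and Lin (2014). Natarajan et al. (2016) handle monotone criteria when labels are conditionally independent.

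For Accuracy, Chierichetti et al. (2010) prove NP-hardness of exact inference and give an approximation scheme. Their guarantee is multiplicative, and hence stronger than ours for that criterion. Recent work on surrogate losses gives consistency bounds (Mohri & Zhong, 2026) and dimension bounds (Zhang, 2026), but does not classify the time needed for inference.

| Approach | Criteria | Guarantee |
|---|---|---|
| Sorting | Affine | Exact |
| Natarajan et al. | Monotone | Exact for independent labels |
| Chierichetti et al. | Accuracy | Approximation scheme |
| CFT | Any | Relative to node regrets |
| CIT | Monotone plus affine | Regret $O(\varepsilon)$, time set by the width |

## 3. Width of a Criterion

Fix $a,b$ and write $F=F_{a,b}$. For real $t\in[t_-,t_+]$, let
$$u=\min(TP,FN),\quad v=\min(FP,TN),\quad m(t)=\min(u,v),\quad \rho(t)=u+v .$$
Then $m(t)=\min(t-t_-,\,t_+-t)$ is 1-Lipschitz, $\rho$ is 2-Lipschitz, and $\rho\ge2m$. Moreover, $\rho(\langle y,z\rangle)$ is the Hamming distance from $z$ to the nearest of $\mathbf 0,\mathbf 1,y,\mathbf 1-y$.

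**Bends.** For integers $t$ and $1\le s\le m(t)$, put
$$\Delta(t,s)=2F(t)-F(t-s)-F(t+s).$$
We call $(t,s)$ a *$\delta$-bend* if $\Delta(t,s)\ge\delta$, or if $s=1$ and $\Delta(t,1)\le-\delta$. Thus concavity counts at every scale, and convexity counts only at the scale of one label. The *width* of the bend is
$$\rho(t)\cdot\min\{1,\ m(t)/s^2\}.$$
Let $W(\delta)$ be the maximum of $1$ and the widths of all $\delta$-bends, over all $a,b$. We have $W(\delta)\le K$.

Ghazi et al. (2016) and Guan et al. (2024) study the communication complexity of permutation-invariant Boolean functions through the jumps in their tables. Apart from a constant and the truncation, our width is the square of the measure of Guan et al., evaluated at bends instead of jumps.

**Convex Part.** We say that an interval contains the bend $(t,s)$ if it contains $[t-s,t+s]$.

**Lemma 1.** *Suppose an integer interval contains no $\delta$-bend, and let $G$ be the lower convex envelope of $F$ on it. Then $0\le F-G<\delta$ at its integer points, and $G(t-1)-2G(t)+G(t+1)<\delta$ at its interior integer points.*

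*Proof.* Suppose $F-G$ has maximum $e>0$ at $t$. Then $t$ lies between two consecutive points where $F=G$, and $G$ is affine between them. If $s$ is the distance to the nearer one, then $\Delta(t,s)\ge2e-0-e$, so $e<\delta$. The second difference of $G$ is zero where $G<F$. Where $G=F$, it is at most $-\Delta(t,1)<\delta$. □

Fix $\varepsilon$, the reciprocal of an integer at least $2$. Set $\delta=\varepsilon^3$, $W=W(\delta)$ and $r_0=8\cdot10^4W/\varepsilon^3$. For an integer $r\ge r_0$, define
$$\sigma=\lfloor r/(8W)\rfloor,\qquad \kappa=10^{-4}\varepsilon^2\sigma ,$$
so that $\sigma\ge1/\delta$ and $\kappa\ge1/\varepsilon$. By the definition of $W$,
$$\text{every $\delta$-bend with } s^2\le\sigma m(t)\text{ has }\rho(t)\le\sigma W\le r/8. \tag{1}$$

Let $t_1=\min(t_+,t_-+\sigma)$. If $[t_-,t_1]$ contains a $\delta$-bend, set $G=0$. Otherwise let $G$ be the lower convex envelope of $F$ on $[t_-,t_1]$, continued by the constant $F(t_1)$.

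In both cases $G$ is convex and non-increasing, with values in $[0,1]$. Its second differences are at most $\delta$, by Lemma 1 and because the last slope before $t_1<t_+$ has magnitude at most $1/\sigma$. The next lemma shows that the remainder $H=F-G$ tolerates small errors in the overlap.

**Lemma 2.** *Let $t^*$ be an integer with $\rho(t^*)\ge r$. Put $m^*=m(t^*)$ and $L=\lfloor\frac12\max(\sigma,\sqrt{\sigma m^*})\rfloor$. Every integer overlap $T\ge t^*-\varepsilon L$ satisfies $H(T)\le H(t^*)+\varepsilon+2\delta$.*

*Proof.* We first show that
$$t^*\ge t_-+\sigma\quad\Longrightarrow\quad F(T)\le F(t^*)+\varepsilon+\delta. \tag{2}$$
We have $2L\le\max(\sigma,m^*)\le\rho(t^*)/2$. Hence $J=[t^*-L,t^*]$ lies in $[t_-,t_+]$, and $\rho\ge r/2$ on $J$.

Any bend in $J$ would satisfy $s^2\le\sigma m(t)$. If $m^*\le\sigma$, this follows from $s\le\sigma$ and $s\le m(t)$. Otherwise it follows from $m(t)\ge m^*/2$ and $s^2\le\sigma m^*/4$. So by (1), $J$ contains no $\delta$-bend.

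The envelope of $F$ on $J$ is at most $F(t^*)+(t^*-T)/L$ at $T\in J$. Lemma 1 now gives (2) for $T\le t^*$, and monotonicity gives it for $T>t^*$.

Suppose $[t_-,t_1]$ contains a $\delta$-bend $(t,s)$. Then (1) applies to it, so $|t^*-t|\ge7r/16>\sigma$. This forces $t^*>t_-+\sigma$, and (2) proves the lemma because $H=F$.

Otherwise $H<\delta$ everywhere and $H\ge0$ on $[t_-,t_1]$, which settles the case $t^*\le t_1$. If $t^*>t_1$, use $H(T)\le F(\max(T,t_1))-F(t_1)+\delta$ and apply (2) to $\max(T,t_1)$. □

**Rounding.** Let $Q\subseteq[0,1]^K$ be the polytope of fractional vectors that meet the quotas. For $q\in Q$, apply dependent rounding (Srinivasan, 2001) independently in each group. In polynomial time this gives a feasible random vector $Z$ with $EZ=q$ and non-positive pairwise covariances.

**Lemma 3.** *Let $t=\langle y,q\rangle$ and $T=\langle y,Z\rangle$. Then $\operatorname{Var}T\le m(t)$ and $E\,G(T)\le G(t)+\varepsilon$.*

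*Proof.* The variance is at most $\sum_{k\in y}q_k(1-q_k)\le u$. Since $|Z|=b$, it is also at most $\sum_{k\notin y}q_k(1-q_k)\le v$.

Suppose $m(t)\ge\varepsilon^{-2}$. Convexity and monotonicity give $G(T)-G(t)\le|T-t|/m(t)$, whose mean is at most $\varepsilon$.

Otherwise, the linear interpolation of $G(x)-\delta x^2/2$ between integers is concave. Jensen's inequality gives $E\,G(T)\le G(t)+\delta\operatorname{Var}(T)/2\le G(t)+\varepsilon$. □

## 4. Condensed Inference Tree

Consider the cost $C+A$, where $A$ is affine, $|A|\le B$ and $B\ge1$. We first replace $\mathcal P$ by the empirical distribution of $O(KB^2/\varepsilon^2)$ samples. By Hoeffding's inequality over the $2^K$ predictions, this adds at most $2\varepsilon$ to the regret. From now on $\mathcal P$ denotes the empirical distribution, and $z^*$ is optimal for it.

The *centers* are $\mathbf 0$, $\mathbf 1$, the samples and their complements. Let $r$ be the distance from $z^*$ to its nearest center. Then every sample $y$ has $\rho(\langle y,z^*\rangle)\ge r$.

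If $r<r_0$, enumeration around the centers finds $z^*$. Otherwise Section 3 applies, and we define on $Q$
$$\Gamma(q)=E_y\big[(G_{|y|,b}+A_{|y|,b})(\langle y,q\rangle)\big].$$
This function is convex, with computable subgradients in $[-\Lambda,\Lambda]^K$ for $\Lambda=2B+1$. We guess the center, the distance $r$, and a multiple $g$ of $\varepsilon$ with $\Gamma(z^*)\le g<\Gamma(z^*)+\varepsilon$.

**States.** Each node holds a vector $\theta$, which defines probabilities $p_k=1/(1+e^{-\theta_k})$. At the root, $\theta_k=\lceil\ln K\rceil$ for labels in the center and $\theta_k=-\lceil\ln K\rceil$ for the others. The analysis uses the potential
$$\Phi(\theta)=\sum_k\big(\ln(1+e^{\theta_k})-\theta_kz_k^*\big)\ge0,$$
which starts at no more than $\Phi_0=1+r\lceil\ln K\rceil$. Since $e^x\le1+x+x^2$ on $[-1,1]$, every $h\in[-1,1]^K$ satisfies
$$\Phi(\theta+h)\le\Phi(\theta)-\langle h,z^*-p\rangle+\sum_kh_k^2\,p_k(1-p_k). \tag{3}$$

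**Repair.** The quotas and the convex part need no branching. Let $\xi=\varepsilon/(2\Lambda)$, and repeat the following steps.

1. Compute a rational $\tilde p\in[0,1]^K$ with $\|\tilde p-p\|_1\le\xi/4$.
2. If the absolute quota violations of $\tilde p$ sum to more than $\xi/2$, let $h$ be the sign of the deficit on each group, and go to step 4.
3. Adjust $\tilde p$ to some $q\in Q$ with $\|q-p\|_1\le\xi$. If $\Gamma(q)\le g+\varepsilon$, return $q$. Otherwise let $h$ be $-1/\Lambda$ times a subgradient at $q$.
4. Add $\xi h/(2K)$ to $\theta$.

With correct guesses, step 4 always has $\langle h,z^*-p\rangle\ge\xi/4$. By (3), it lowers $\Phi$ by at least $\xi^2/(16K)$. We discard any node whose repair needs more than $16K\Phi_0/\xi^2$ updates.

**Branching.** Each layer has its own sample $y\sim\mathcal P$. At a repaired node, compute $u,v,m$ at the overlap $\langle y,q\rangle$. Let $h=y$ if $u\le v$, and $h=y-\mathbf 1$ otherwise. Let $\eta$ be the largest of $1,\frac12,\frac14,\dots$ with $\eta^2(m+\kappa)\le\kappa$. The three children have states $\theta$, $\theta+\eta h$ and $\theta-\eta h$.

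The update is multiplicative, as in Littlestone (1988). Enumerating the mistakes of an online learner is an idea of Ben-David et al. (2009), which Diakonikolas et al. (2019) used for halfspaces. Here the step size is adapted to the smallest cell of the confusion matrix, which makes the depth proportional to the width.

**Algorithm 1** Condensed Inference Tree

1. Compute $W$, and draw the empirical distribution.
2. List all feasible vectors at distance less than $r_0$ from a center.
3. For each center, each integer $r\in[r_0,K]$ and each $g$, grow a tree with $M=\lceil2\Phi_0/(\kappa\varepsilon)\rceil$ layers. Round the vector $q$ of every node, and add the result to the list.
4. Return the listed vector of least empirical cost.

**Theorem 1.** *Let $C$ be monotone, let $A$ be affine with $|A|\le B$ and $B\ge1$, and let $1/\varepsilon\ge2$ be an integer. On every distribution, with or without a quota constraint, CIT has regret at most $11\varepsilon$ for $C+A$. It runs in time*
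$$B^{O(1)}\,K^{O(W(\varepsilon^3)/\varepsilon^3)}.$$

*Proof.* We have $M=O(W\varepsilon^{-3}\log K)$. Each tree has at most $3^M$ nodes, and each ball has at most $(K+1)^{r_0}$ points. This proves the time bound. For the regret, assume $r\ge r_0$ and consider the correct guesses.

For given $y$ and $q$, write $t=\langle y,q\rangle$, $t^*=\langle y,z^*\rangle$ and $\lambda=\sqrt{\kappa(m(t)+\kappa)}$. Say that $q$ *misses* $y$ if $|t^*-t|>4\lambda$. Define the *ideal path* to take the child with the sign of $t^*-t$ after a miss, and the unchanged child otherwise.

At a miss, $\langle h,z^*-q\rangle=t^*-t$, because $q$ and $z^*$ have the same sum. Also $\sum_kh_k^2p_k(1-p_k)\le m+\xi$ and $\eta\lambda\ge\kappa/2$. By (3), the potential falls by at least
$$4\eta\lambda-\xi-\eta^2(m+\xi)\ge2\kappa-1-\kappa\ge\kappa/2 .$$
So the potential never rises on the ideal path, and none of its nodes is discarded. The path has at most $2\Phi_0/\kappa\le\varepsilon M$ misses.

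The vector on each layer of this path is independent of that layer's sample. Hence the vector $q$ on a uniformly random layer misses a fresh $y\sim\mathcal P$ with probability at most $\varepsilon$.

Round this $q$ to $Z$, and let $T=\langle y,Z\rangle$. By Lemma 3 and Chebyshev's inequality, $|T-t|\le\lambda$ except with probability $1/\kappa\le\varepsilon$. If $y$ is not missed, then $\lambda^2\le\kappa(m^*+\kappa)+4\kappa\lambda$, so
$$\lambda\le5\kappa+\sqrt{\kappa m^*}\le18\sqrt{\kappa/\sigma}\;L\le\varepsilon L/5 .$$
Thus $T\ge t^*-\varepsilon L$ except with probability $2\varepsilon$. Since $|H|\le1$, Lemma 2 gives
$$E\,H(T)\le E\,H(t^*)+5\varepsilon+2\delta .$$
Rounding preserves the mean of $A$, so Lemma 3 gives
$$E\,(G+A)(T)\le E\,\Gamma(q)+\varepsilon\le\Gamma(z^*)+3\varepsilon .$$
Adding the two bounds, $Z$ has empirical regret at most $9\varepsilon$. The returned vector is no worse, and sampling adds $2\varepsilon$. □

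## 5. Comparison of Criteria

### 5.1. Every Wide Criterion Is Hard

A *quadratic instance* consists of a quota constraint on $n$ Boolean variables and a function
$$f(\zeta)=\sum_{i<j}w_{ij}\zeta_i\zeta_j+\sum_iw_i\zeta_i .$$
The coefficients are rationals of polynomial length, with $w_{ij}=w_{ji}\ge0$ and $|w_i|+\sum_jw_{ij}\le1/(2n)$ for each $i$.

**Theorem 2.** *For all rational $\delta,\gamma\in(0,1)$ there are $c,\varepsilon>0$ with the following property. From any monotone criterion one can compute, in time $\mathrm{poly}(K)$, a direction $\mathrm{opt}\in\{\min,\max\}$. For every quadratic instance with $n\le cW(\delta)$, estimating $\mathrm{opt}\,f$ within $3\gamma$ then reduces, in randomized time $\mathrm{poly}(K)$, to one call of quota-constrained inference with regret $\varepsilon$. Apart from labels fixed to $0$ or $1$, the call uses as many groups as the instance.*

The proof treats three kinds of bend: those that span few labels, those caused by a jump near $t_+$, and those that survive smoothing. In each case we construct a distribution whose optimal cost is nearly an affine function of $\mathrm{opt}\,f$. Appendix A gives the complete proof.

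We use the randomized forms of two standard hypotheses. ETH says that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm. Gap-ETH says the same for distinguishing satisfiable formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

A family has *polynomial width at $\delta$* if, for every large $n$, some $K\le n^{O(1)}$ has $W_K(\delta)\ge n$. We also use the affine criterion
$$A_0=10(FP+FN)+30\,|FP-FN| .$$

**Theorem 3.** *For every family of monotone criteria and every $\delta>0$, there is $\varepsilon>0$ such that the following hold.*

*(a) Suppose $W_K(\delta)\ge g(K)$ for all large $K$, where $g(K)/\log K\to\infty$ and $g(K+1)=O(g(K))$. Under Gap-ETH, regret $\varepsilon$ under quotas cannot be reached in time $2^{o(g(K))}$.*

*(b) Suppose the family has polynomial width at $\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, regret $\varepsilon$ under quotas cannot be reached in polynomial time.*

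*(c) Suppose the family has polynomial width at $\delta$, and assume ETH. Then regret $\varepsilon$ cannot be reached in polynomial time under a node and budget, nor for $C+A_0$ with no constraint.*

The proof is in Appendix B.

### 5.2. A Dichotomy for Formulas

A *formula criterion* is a monotone criterion $\phi(TP,FP,FN,TN)$, where $\phi:[0,\infty)^4\to[0,1]$ is semialgebraic over $\mathbb Q$ and *stable*. Stable means that multiplying each argument by a factor in $[1,1+\eta]$ changes $\phi$ by an amount that tends to zero with $\eta$, uniformly in the arguments. All five criteria named at the start of the paper give formula criteria. Irrational values are rounded down to $K$ bits, which does not affect the statements below.

**Corollary 4.** *Assume ETH. For a formula criterion $C$, the following are equivalent.*

1. *$\sup_KW_K(\delta)<\infty$ for every $\delta>0$.*
2. *Every fixed positive regret is reachable in polynomial time under quotas.*
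3. *Every fixed positive regret is reachable in polynomial time under a node and budget.*
4. *For every polynomially bounded affine family $A$, every fixed positive regret is reachable in polynomial time for $C+A$ with no constraint.*

*Proof.* By Theorem 1, statement 1 implies the others. By Theorem 3, it remains to show that unbounded width at $\delta$ implies polynomial width at $\delta/2$.

Describe a bend by the five non-negative integers $s$, $TP-s$, $FP-s$, $FN-s$ and $TN-s$. Every entry of its three confusion matrices is a non-negative combination of these. Take a sequence of $\delta$-bends with widths tending to infinity. Pass to a subsequence on which the sign of $\Delta$ is fixed and each of the five coordinates is constant or tends to infinity.

For real $x$, let $S_x$ consist of the real 5-tuples that have these constant coordinates, have all other coordinates at least $x$, satisfy the bend inequality, and have width at least $x$. This set is nonempty. The infimum of the norm on $S_x$ is a semialgebraic function of $x$, and so is at most $x^{O(1)}$ for large $x$ (Bochnak et al., 1998, §2.6).

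Round up the coordinates of a nearly minimal point. Each matrix entry is multiplied by a factor in $[1,1+1/x]$. For large $x$, stability gives a $\delta/2$-bend of width at least $x/4$, with $K\le x^{O(1)}$. □

### 5.3. Common Criteria

Table 1 lists some widths, which are derived in Appendix C. A $\delta$-bend of a convex combination of criteria is a $\delta$-bend of one of them. So composites of criteria of bounded width also have bounded width.

*Table 1. Widths for a fixed $\delta\le1/4$. Scores are converted to costs in $[0,1]$.*

| Criterion | $W(\delta)$ |
|---|---|
| Hamming, Rank, F1, Composite | $1$ |
| $0/1$ loss | at most $2$ |
| Accuracy | at most $2/\delta$ |
| $[\![FP+FN>e]\!]$, for integer $1\le e\le K/3-1$ | $\Theta(e)$ |
| $[\![TP=0]\!]$ | $\Theta(K)$ |
| G-mean, $\sqrt{\text{recall}\cdot\text{specificity}}$ | $\Theta(K)$ |

Appendix C also treats continuous monotone costs $\psi(\text{precision},\text{recall})$ on $[0,1]^2$. If $\psi(0,\cdot)$ is affine, the width is bounded for every $\delta$. Otherwise it is $\Theta(K)$ for some $\delta$.

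For the G-mean, hardness needs no side condition.

**Proposition 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, some fixed positive regret cannot be reached in polynomial time for the G-mean without constraints.*

*Proof.* Max-Cut on cubic graphs is APX-hard (Alimonti & Kann, 2000). Let the labels be the vertices of two disjoint copies of such a graph, so that a bisection attains the largest cut fraction $\chi^*$. With probability $\eta$, let $y$ be a random edge. Otherwise let it be a uniformly random set of $K/2$ labels.

Put $c_1=1/\sqrt2-1/2$. A prediction of density $\beta$ and cut fraction $\chi$ has expected score
$$(1-\eta)\sqrt{\beta(1-\beta)}+\eta\sqrt{1-\beta}\,(\beta+c_1\chi)+o(1),$$
uniformly as $K\to\infty$. Write $\beta=1/2+x$. Compared with an optimal bisection, the first term loses at least $(1-\eta)x^2$ and the second gains $O(\eta|x|)$. The optimal score is therefore
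$$(1-\eta)/2+\eta\,(1/2+c_1\chi^*)/\sqrt2+O(\eta^2)+o(1).$$
So regret $\eta^2$ lets us estimate $\chi^*$ within $O(\eta)$, which is NP-hard for small $\eta$. □

## 6. Conclusion

For monotone confusion-matrix criteria, approximate inference rules need not be designed one at a time. CIT handles them all. Under quotas and the hypotheses of Theorem 3(a), its exponent is optimal up to a factor $\log K$ and a change of resolution.

Three limitations remain. The constants and the dependence on $\varepsilon$ are too large for direct use. Widths that are unbounded but $O(\log K)$ fall between our bounds, although Corollary 4 leaves no formula criterion undecided. Finally, we have not classified single criteria with neither a constraint nor an affine term. In that setting Theorem 1 still applies, but wide criteria can be either easy or hard.

## A. Proof of Theorem 2

Symbols introduced in this appendix are local to it. We choose constants depending only on $\delta,\gamma$, in this order: an integer $R\ge4/(\gamma\delta)$, a small $\theta\le R^{-R-1}/3$, a small $\omega$, a large $s_0$, and a small $c$.

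**Random Edges.** Add $1/(2n)$ to each $w_i$. This makes it non-negative and changes $f$ by a known constant on feasible points. Introduce two symbols with fixed values $\zeta_\top=1$ and $\zeta_\bot=0$.

Define a random edge as follows. The pair $\{i,j\}$ has probability $w_{ij}$, and $\{i,\top\}$ has probability $w_i$. The pair $\{i,\bot\}$ has probability $1/n-w_i-\sum_jw_{ij}$. The remaining mass goes to $\{\bot,\bot\}$.

Each variable lies in the edge with probability exactly $1/n$. Writing $i,j$ for the endpoints, $f(\zeta)=E\,\zeta_i\zeta_j$. The mean $\mu=E(\zeta_i+\zeta_j)$ is the same for all fractional points that meet the quotas.

**Layout.** Take a $\delta$-bend $(t,s)$ of width $W=W(\delta)\ge1/c$, and evaluate $u,v,m,\rho$ at $t$. Complementing both $y$ and $z$ exchanges $u$ and $v$, and preserves monotonicity and the form of the constraints. So we may assume $m=u\le v$, and hence $v\ge\rho/2$. From $1/c\le\rho^2/s^2$ we get $s\le v/20$ for small $c$.

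Each variable receives a block of $\ell$ labels, where $\ell$ will satisfy $n\ell\le v/2$. Let $U$ be the union of the blocks, and multiply all quotas by $\ell$. Among the other labels, fix a set $I$ to $1$ and the remaining set $O$ to $0$, so that feasible predictions have size $b$. For a feasible $z$, let $\zeta_i$ be the fraction of block $i$ that it contains.

For $Y\subseteq U$ and an integer $o$, let $y(Y,o)$ consist of $Y$, $o$ labels of $I$, and $a-o-|Y|$ labels of $O$. It has size $a$ and overlap $o+|Y\cap z|$. Since $FP,TN\ge v$ at $t$ and $|U|\le v/2$, this set exists whenever
$$[o,\,o+|Y|]\ \text{ lies in }[0,a]\text{ and meets }[t-v/2,\,t+v/2]. \tag{4}$$

In each case below we find computable numbers $\alpha,\lambda$ with $|\lambda|\ge\lambda_0(\delta,\gamma)>0$ such that the optimal expected cost satisfies
$$\big|\mathrm{OPT}-(\alpha-\lambda\,\mathrm{opt}f)\big|\le\gamma|\lambda|. \tag{5}$$
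This suffices. With $\varepsilon=\gamma\lambda_0/10$, the returned prediction is within $\gamma\lambda_0$ of optimal with probability at least $0.9$. Sampling then estimates its cost within $\gamma\lambda_0$.

**Case 1: $s\le s_0$.** We have $\Delta(t,s)=\sum_{|e|<s}(s-|e|)\Delta(t+e,1)$. So some $t'$ with $|t'-t|<s$ has $|\Delta(t',1)|\ge\delta/s_0^2$. Set $\lambda=\Delta(t',1)$ and $\ell=1$, which is allowed because $n\le c\rho$.

Draw an edge, and let $Y$ consist of its variable endpoints. Let $o$ be $t'-1$ plus the number of endpoints $\top$. Condition (4) holds. The expected cost is
$$E\,F(t'-1+\zeta_i+\zeta_j)=F(t'-1)+\mu\big(F(t')-F(t'-1)\big)-\lambda f(\zeta).$$
This gives (5), with $\mathrm{opt}=\max$ if $\lambda>0$ and $\mathrm{opt}=\min$ otherwise.

In the remaining cases $s>s_0$, so $\Delta(t,s)\ge\delta$. We take $\mathrm{opt}=\max$ and $\tau=\lfloor\theta s\rfloor\ge\theta s/2$.

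**Case 2: $t_+<t+s+3\tau$ and $F(t_+-3\tau)-F(t_+)\ge\delta/2$.** Here $t_+-t\le2s<v$. Thus $t_+=a$, $m\le2s$ and $W\le2\rho/s$.

Put $g(e)=F(a-e)-F(a)$, which is non-decreasing. Let $\ell_k=3\tau R^k$ for $0\le k\le R+1$. These scales are all at most $s$, and
$$\sum_{k=1}^R\big(g(\ell_{k+1})-g(\ell_{k-1})\big)\le2 .$$
Choose a $k$ whose term is at most $2/R$. Set $\ell=\ell_k$ and $\lambda=g(\ell/R)\ge\delta/2$. Then $\lambda\le g\le\lambda+2/R$ on $[\ell/R,2\ell]$, and $n\ell\le2c\rho\le v/2$.

Draw an edge, and let $Y$ be the union of the blocks of its variable endpoints. Let $o$ be $a-|Y|$ minus $\ell$ times the number of endpoints $\bot$. Condition (4) holds, and the cost is $F(a)+g(\ell(2-\zeta_i-\zeta_j))$. For Boolean $\zeta$, its mean is at most $F(a)+\lambda(1-f(\zeta))+2/R$.

For an arbitrary feasible $z$, put $\zeta_i'=[\![\zeta_i>1-1/R]\!]$. The expected cost is at least $F(a)+\lambda(1-f(\zeta'))$. In each group, $\zeta'$ exceeds the quota by at most $1/R$ times the group size. We can therefore make it feasible by removing at most $n/R$ ones and adding others. A removal lowers $f$ by at most $1/n$, and an addition does not lower it. So $f(\zeta')\le\max f+1/R$. Since $2/R\le\gamma\lambda$, we obtain (5) with $\alpha=F(a)+\lambda$.

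**Case 3: all other bends.** Extend $F$ by constants outside its range. Let $\xi$ be a sum of four independent uniform variables on $[-\tau/4,\tau/4]$, and define $\tilde F(x)=E\,F(\lfloor x+\xi\rfloor)$. Differentiating the density of $\xi$ gives $|\tilde F''|=O(\tau^{-2})$ and $|\tilde F'''|=O(\tau^{-3})$.

*A concave point.* Let
$$x_1=t-s+2\tau,\qquad x_2=t-\tau,\qquad x_3=\min(t+s+\tau,\ t_+-2\tau).$$
Monotonicity and the failure of Case 2 give
$$\tilde F(x_1)\le F(t-s),\qquad\tilde F(x_2)\ge F(t),\qquad\tilde F(x_3)\le F(t+s)+\delta/2 .$$
Also $(x_2-x_1)/(x_3-x_1)=1/2+O(\theta)$. So $\tilde F(x_2)$ exceeds the chord by at least $\delta/4-O(\theta)\ge\delta/8$.

Since $x_3-x_1\le2s$, we have $\tilde F''\le-\delta/(4s^2)$ somewhere in $[x_1,x_3]$. For large $s_0$, the bound on $\tilde F'''$ gives an integer $x_0\in[x_1,x_3]$ with $\tilde F''(x_0)\le-\delta/(8s^2)$.

The point $x_0+\xi$ is always within $2s$ of $t$. Its distance from both $0$ and $a$ is at least $\max(\tau,m-2s)\ge\theta m/8$.

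*Parameters.* Set
$$\ell=\min\big(\lfloor v/(2n)\rfloor,\lfloor\omega s\rfloor\big),\qquad k=\lfloor(\omega s/\ell)^2\rfloor .$$
We may assume $\omega s_0\ge4$. The bound $n\le cW$ gives $v/(2n)\ge\max(1,s^2/m)/(4c)$. Hence $\ell,k\ge1$ and $\omega^2s^2/2\le k\ell^2\le\omega^2s^2$.

If $\ell=\lfloor\omega s\rfloor$, then $k=1$ and $k\ell\le\omega m$. Otherwise $\ell\ge v/(4n)\ge s^2/(8cm)$, which gives $k\ell\le8cm$ and $k/n\le32c$. In both cases, for small $\omega$ and $c$,
$$(k-1)/n\le32c,\qquad2k\ell+1\le\theta m/8. \tag{6}$$

*The distribution.* Draw $k$ independent edges. Let $Y$ be the union of the blocks of their variable endpoints, and let $n_\top$ count the endpoints $\top$. Put $N=|Y\cap z|+\ell n_\top$. Every block is included with the same probability, so $\nu=EN$ is the same for all feasible $z$.

Draw $\xi$ independently, and output $y(Y,o)$ with $o=\lfloor x_0+\xi-\nu\rfloor+\ell n_\top$. The interval in (4) is within $2k\ell+1$ of $x_0+\xi$, so (6) implies (4). The expected cost is $E\,\tilde F(x_0+X')$, where $X'=N-\nu$.

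*The expected cost.* Let $S$ be the sum of $\zeta_i+\zeta_j$ over the $k$ edges, and put $X=\ell(S-ES)$. Then $EX^2=k\ell^2V(\zeta)\le\omega^2s^2$, where
$$V(\zeta)=E(\zeta_i+\zeta_j)^2-\mu^2 .$$
The fourth moment of a sum of bounded independent variables gives $E|X|^3=O(\omega^3s^3)$.

If variable $i$ lies in $n_i$ of the edges, then $N=\ell(S-D)$ with $D=\sum_i\zeta_i(n_i-1)_+$. Deleting one edge changes $D$ by at most $2$, and changes it at all with probability at most $2(k-1)/n$. The Efron–Stein inequality gives $\operatorname{Var}D\le8k(k-1)/n$. By (6), $\|X-X'\|_2\le16\sqrt c\,\omega s$.

Both $X$ and $X'$ have mean zero. The function $\tilde F(x_0+x)-\tilde F'(x_0)x$ has derivative $O(|x|/\tau^2)$. By Cauchy–Schwarz, replacing $X'$ by $X$ therefore changes the expected cost by $O(\sqrt c\,\omega^2/\theta^2)$. Taylor's theorem now shows that the expected cost is
$$\tilde F(x_0)-\frac\lambda2V(\zeta)+O\!\left(\frac{\omega^3}{\theta^3}+\frac{\sqrt c\,\omega^2}{\theta^2}\right),\qquad\lambda=-\tilde F''(x_0)\,k\ell^2\ge\frac{\delta\omega^2}{16}.$$
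Choosing $\omega$ and then $c$ small makes the error at most $\gamma\lambda$, uniformly in $z$.

The function $V$ is convex, and the quota polytope has Boolean vertices. So $V$ is maximized at a Boolean point, where $V=\mu-\mu^2+2f$. This proves (5) with $\alpha=\tilde F(x_0)-\lambda(\mu-\mu^2)/2$. □

## B. Proof of Theorem 3

We may decrease $\delta$ to a rational in $(0,1)$.

**Parts (a) and (b).** On bounded-degree graphs with $N$ vertices, it is NP-hard to estimate the maximum cut within a small constant times $N$. Under Gap-ETH, it is also impossible in time $2^{o(N)}$. These facts follow from the PCP theorem and from Gap-ETH, respectively, through the linear-size reductions of Papadimitriou and Yannakakis (1991).

If $\mathrm{opt}=\max$, give each vertex $i$ a group of two variables $\zeta_i,\zeta_i'$ with quota one. The cut size is the sum over edges of $\zeta_i\zeta_j'+\zeta_i'\zeta_j$.

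If $\mathrm{opt}=\min$, use one variable per vertex and a single group, and try all its quotas. The negative cut size is the sum over edges of $2\zeta_i\zeta_j-\zeta_i-\zeta_j$.

After scaling by $\Theta(1/N)$, both are quadratic instances. Search for the least $K$ with $cW_K(\delta)\ge2N$, and apply Theorem 2 with small $\gamma$, repeating calls to reduce the error probability.

In (b), $K=N^{O(1)}$. In (a), minimality gives $g(K-1)<2N/c$, so $g(K)=O(N)$ and $\log K=o(N)$. The total time would then be $2^{o(N)}$.

**Part (c), Node and Budget.** The minimization instance above already has a single group. For maximization we use the following consequence of the quasi-random PCP of Khot (2006).

There are an integer $d$, rationals $\beta>\gamma_0>0$, and a randomized reduction that runs in time $2^{O(N^{1/4})}$ on SAT instances of size $N$. It outputs a multiset of $d$-tuples of vertices in which every coordinate is uniformly distributed. If the formula is satisfiable, some half of the vertices contains at least a $\beta$ fraction of the tuples. Otherwise every half contains at most a $\beta-\gamma_0$ fraction.

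We convert this to a quadratic instance, in the manner of the reductions of Feige (2002) and Khot (2006). Replicate the tuples uniformly to obtain $M$ variables, and the vertices uniformly to obtain $\gamma_0M$ variables. Here $M$ is polynomial in the output size and makes all counts integral. Impose the single quota $(\beta+\gamma_0/2)M$.

Let $x_i$ and $x_e$ be the selected fractions of the copies of vertex $i$ and tuple $e$. Define
$$\Psi=\frac{\gamma_0}4E_i\,x_i+E_e\Big[x_e\sum_{l=1}^d(1-x_{e_l})\Big].$$
By uniformity of the coordinates, a positive constant multiple of $-\Psi$ is a quadratic instance.

In the satisfiable case, select the copies of the good half and $\beta M$ tuple copies inside it. Then $\Psi=\gamma_0/8$.

In the unsatisfiable case, the quota forces $E_ex_e\ge\beta-\gamma_0/2$. For fixed $(x_e)$, the function $\Psi$ is affine in $(x_i)$. It is therefore at least its value at the indicator of some vertex set. If that set has density at least $1/2+\gamma_0/(4d)$, the first term is at least $\gamma_0/8+\gamma_0^2/(16d)$. Otherwise the set contains at most a $\beta-3\gamma_0/4$ fraction of the tuples, and the second term is at least $\gamma_0/4$. The gap is thus a positive constant.

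Given a formula, build both this instance and the Max-Cut instance. Find a $K$ that is wide enough for both, and use the instance that matches $\mathrm{opt}$. With the fixed labels ordered first, the constraint is a node and budget. Polynomial-time inference would decide SAT in time $2^{O(N^{1/4})}$, contradicting ETH.

**Part (c), No Constraint.** Let $\mathcal P$ be the distribution just used. Let $I$ and $O$ be the labels fixed to $1$ and $0$, let $U$ be the free labels, and let $b$ be the budget. In all cases of Appendix A, the labels of $U$ have equal marginals.

Form a mixture that gives weight $1/10$ to $\mathcal P$, weight $1/5$ to each of the sets $I$ and $I\cup U$, and weight $1/2$ to a uniformly random feasible vector. By symmetry, the expected value of $C+A_0$ at a feasible $z$ is a constant plus $\frac1{10}E_{\mathcal P}\,C(y,z)$.

The marginals $\pi_k$ of the mixture are at least $9/10$ on $I$ and at most $1/10$ on $O$. On $U$ they share a value $\pi\in[1/5,4/5]$. Up to a constant,
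$$E(FP+FN)=(1-2\pi)|z|+2\sum_{k\in z}(\pi-\pi_k).$$
Suppose $z$ gets $e_1$ fixed labels wrong and misses the budget by $e_2$. This expression then exceeds its feasible value by at least $e_1/5-e_2$.

Each of the events $|y|\le b$ and $|y|\ge b$ has probability at least $7/10$. So $E|FP-FN|$ exceeds its feasible value by at least $2e_2/5$.

Hence $EA_0$ rises by at least $2e_1+2e_2$, and every infeasible prediction has regret at least $1$. Replace any infeasible output by an arbitrary feasible one. This turns regret $\varepsilon/10$ for the mixture into regret $\varepsilon$ for the constrained problem. □

## C. Widths of Common Criteria

Affine criteria have no bends. For the $0/1$ loss, a bend has $t+s=a=b$, so $\rho\le2s$ and $m\le s$.

For Accuracy, put $n=a+b-t$. Then $\rho\le n$, $s\le m\le n/3$, and
$$0<\Delta(t,s)=\frac{2(a+b)s^2}{n(n^2-s^2)}\le\frac{9s^2}{2n^2}.$$
A $\delta$-bend therefore has width at most $n^2/(3s^2)\le2/\delta$.

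For $[\![FP+FN>e]\!]$, a bend has $\rho\le e+2s$, so its width is at most $\min(\rho,\rho^2/s^2)=O(e)$. Width $e+1$ is attained at $s=1$ when $FP+FN=e+1$, $FP,FN\ge1$ and $TP,TN\ge e+1$.

For the last two rows of Table 1, take $a=2$, $t=s=1$ and $b=\lfloor K/2\rfloor$, so that $\rho=K/2-O(1)$. The second difference is $-1$ for $[\![TP=0]\!]$. For the G-mean it tends to $1/\sqrt2-1<-1/4$.

Finally, consider $\psi(t/b,\,t/a)$ with $\psi$ continuous on $[0,1]^2$. A bend of width $w$ has $s/b\le s/\rho\le w^{-1/2}$. If $s/a\le w^{-1/4}$, both arguments move by $o(1)$ as $w\to\infty$. Otherwise $a/b\le w^{-1/4}$, so the precision is $o(1)$ at all three points. When $\psi(0,\cdot)$ is affine, uniform continuity gives $\Delta=o(1)$ in both cases, and so $W(\delta)$ is bounded.

When $\psi(0,\cdot)$ is not affine, it has a nonzero second difference on some grid $\{0,1/a,\dots,1\}$. Fixing that $a$ and taking $b=\lfloor K/2\rfloor$ gives bends of constant size and width $\Theta(K)$.
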